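# Causal Discovery with Few Tests and Spurious Independences

Claude

*Autonomous unpublished manuscript*

## Abstract

Shiragur, Zhang and Uhler (2024) showed that polynomially many conditional independence (CI) tests suffice to learn a coarse version of any causal graph, called a causally consistent partition graph (CCPG), and to learn the whole graph when it is identifiable. Both guarantees assume that the graph explains every independence in the data. We ask how many *spurious* independences each guarantee can tolerate.

For the CCPG the answer is none: a single spurious independence forces exponentially many tests, even for Gaussian distributions on which the PC algorithm is correct. For identifiable graphs the answer is polynomially many. Suppose that each pair of variables has at most $k$ spurious conditioning sets, and that the true graph is the unique sparsest one compatible with the data. We recover it in time polynomial in $n$ and $k$. For Gaussian distributions we use $O((k+1)n^5)$ tests, and $\Omega(k)$ tests are necessary when the variables may be vectors. The algorithm extends to all graphs whose essential graph has bounded undirected cliques.

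## 1 Introduction

Constraint-based causal discovery infers a directed acyclic graph (DAG) from the conditional independences among its variables. Its standard method, the PC algorithm (Spirtes et al., 2000), can need a number of CI tests that is exponential in the maximum degree.

Shiragur et al. (2024) removed the dependence on the degree. With $O(n^5)$ tests, their algorithm learns a CCPG of any DAG on $n$ vertices. If the DAG is identifiable, meaning that it is alone in its Markov equivalence class, then its only CCPG is the DAG itself.

The algorithm draws ancestral conclusions from single independences and builds later tests on them. It therefore leans heavily on faithfulness. Take the identifiable DAG with edges $a\to x\leftarrow b$, $x\to y_1\to z$ and $x\to y_2\to z$, and the linear Gaussian model with weight $-1$ on $y_2\to z$ and weight $1$ elsewhere. The two paths to $z$ cancel, and the first step of the algorithm places the sink $z$ among the sources. One could rerun the algorithm for every guess of which answers are spurious, but the number of guesses is exponential in the number of such answers. This raises the following question:

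> *How many spurious independences can causal discovery tolerate while using polynomially many tests?*

We answer it for both tasks. Learning a CCPG tolerates none, whatever the algorithm. Learning an identifiable DAG tolerates any polynomial number, and no more. The spurious independences may occur anywhere, including between adjacent vertices. Thus the coarse guarantee for all graphs is fragile, while the exact guarantee for identifiable graphs can be made robust.

Our algorithm does not try to decide which independences are spurious. It keeps a short list of conditioning sets for each pair, and uses the fact that any $k+1$ of them include a true separator. From any true separator, single-vertex changes lead to certain extremal separators. When there are no covered edges, these extremal sets lead in turn to separators for the next pairs in the causal order.

### 1.1 Related Works

Under faithfulness, Mokhtarian et al. (2021) bound the number of tests in terms of the maximum in-degree. Franquesa Monés et al. (2026) extend Shiragur et al. (2024) to obtain $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the essential graph. They also exhibit an unfaithful distribution on which their algorithm succeeds. Given a bound on $s$, we obtain $n^{O(s)}$ tests for every distribution with polynomially many spurious independences, provided that the true class is the unique sparsest one.

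Several weakenings of faithfulness restrict *which* independences may be spurious (Ramsey et al., 2006; Marx et al., 2021). The sparsest permutation algorithm (Raskutti and Uhler, 2018) needs only uniqueness of the sparsest class, but searches over all orderings. Faster searches are studied by Solus et al. (2021), Ng et al. (2021) and Lam et al. (2022). Our result shows that, when $k$ is polynomial and $s$ is bounded, the sparsest class can be found in polynomial time with no bound on the degree. Harviainen et al. (2026) study oracles that make a bounded number of arbitrary errors. In our setting the oracle is exact, so every reported dependence is a true d-connection.

We borrow the sink elimination of Dor and Tarsi (1992), the shortest-path view of order search (Yuan and Malone, 2013), and the product construction of Geiger and Pearl (1990). Shrinking a separator one vertex at a time goes back to Tian et al. (1998). Hiding a missing edge behind an unqueried conditioning set is the idea behind the lower bound of Zhang et al. (2024).

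### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 builds the lists of separators, and Section 5 turns them into a DAG. Section 6 proves the lower bounds, and Section 7 discusses limitations. Proofs of the lemmas are in the appendices.

## 2 Preliminaries

### 2.1 Graph Definitions

Let $\mathcal G$ be a DAG on a set $V$ of $n$ vertices. We write $\mathrm{Pa}(v)$, $\mathrm{Ch}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ for the parents, children, ancestors and descendants of $v$. Square brackets include $v$ itself, and the notation extends to sets by unions. A set $S$ is a *prefix vertex set* if $\mathrm{Anc}[S]=S$. A *source* of a set $S$ is a vertex of $S$ with no ancestor in $S$.

A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ nonadjacent. An edge $u\to v$ is *covered* if $\mathrm{Pa}[u]=\mathrm{Pa}(v)$. The words "first", "last" and "earlier" refer to a fixed topological order.

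### 2.2 D-Separation and Conditional Independence

A *separator* of vertices $a,b$ is a set $Z\subseteq V\setminus\{a,b\}$ that d-separates them in $\mathcal G$. We write $A\perp B\mid C$ for conditional independence in a distribution $P$. If $C$ meets $A\cup B$, the conditioning set is understood to be $C\setminus(A\cup B)$. The distribution is *Markov* to $\mathcal G$ if every d-separation is an independence, and *faithful* if the converse also holds.

We use the following standard facts (Lauritzen, 1996; Spirtes et al., 2000).

- **(F1)** If $Y,Z$ are disjoint, avoid $\mathrm{Des}[v]$, and $\mathrm{Pa}(v)\subseteq Z$, then $Z$ d-separates $v$ from $Y$.
- **(F2)** A set $Z$ is a separator of $a,b$ if and only if it separates them in the moral graph of $\mathcal G[\mathrm{Anc}[Z\cup\{a,b\}]]$. The moral graph joins vertices that are adjacent or share a child.
- **(F3)** Let $c$ be a common neighbor of nonadjacent $a,b$. If $a\to c\leftarrow b$, then no separator of $a,b$ contains $c$. Otherwise every separator does.
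- **(F4)** If, in some topological order of a DAG, each vertex is independent of its other predecessors given its parents, then $P$ is Markov to that DAG.

Gaussian distributions are always nondegenerate here. Their variables may be vectors unless we call them *scalar*. They satisfy two further rules:

- *Composition:* if $a\perp b\mid C$ for all $a\in A$ and $b\in B$, then $A\perp B\mid C$.
- *Intersection:* if $a\perp b\mid C\cup B$ for all $b\in B$, then $a\perp B\mid C$.

Every DAG has a faithful scalar Gaussian distribution.

**Setup.** The DAG $\mathcal G$ is unknown and $P$ is Markov to it. A CI test reports whether $A\perp B\mid C$ for disjoint sets $A,B,C$ of our choice.

### 2.3 Covered Edges and Partition Graphs

Two DAGs are *equivalent* if they have the same d-separations. This holds exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). The *essential graph* leaves undirected those edges whose direction varies within the class. Let $s(\mathcal G)\ge1$ be the size of its largest undirected clique.

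Reversing a covered edge gives an equivalent DAG, and such reversals connect the class (Chickering, 1995). So $\mathcal G$ is identifiable if and only if it has no covered edge, that is, $s(\mathcal G)=1$.

**Proposition 2.1.** *A directed path of covered edges has at most $s(\mathcal G)$ vertices.*

*Proof.* Its vertices form a clique, and its edges are undirected in the essential graph. The essential graph has no partially directed cycle (Andersson et al., 1997), so the whole clique is undirected. ∎

A *CCPG* of $\mathcal G$ (Shiragur et al., 2024) is a partition $V_1,\dots,V_t$ of $V$, together with a DAG on the parts, that satisfies three conditions.

1. Each part has exactly one source, and each part with several vertices contains a covered edge.
2. If $\mathcal G$ has an edge from $V_i$ to a different part $V_j$, then $i\to j$.
3. If $i\to j$, then the source of $V_j$ has a parent in $V_i$.

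## 3 Main Results

**Definition 3.1 (Almost Faithfulness).** A set $Z\subseteq V\setminus\{a,b\}$ is *spurious* for the pair $a,b$ if $a\perp b\mid Z$ but $Z$ is not a separator. We call $P$ *$k$-almost faithful* to $\mathcal G$ if it is Markov to $\mathcal G$ and each pair has at most $k$ spurious sets.

The case $k=0$ is faithfulness, and $k=2^{n-2}$ imposes only the Markov property. For $k>0$, several equivalence classes may fit the same distribution. Following Raskutti and Uhler (2018), we say that the *sparsest Markov representation (SMR)* condition holds if every DAG to which $P$ is Markov is equivalent to $\mathcal G$ or has more edges.

**Theorem 3.2 (Learning with Spurious Independences).** *Let $P$ be $k$-almost faithful to $\mathcal G$, with $s(\mathcal G)\le s$. Given $k$ and $s$, a deterministic algorithm outputs a DAG to which $P$ is Markov and which has no more edges than $\mathcal G$. It runs in time polynomial in $k$ and $n^s$, and uses*
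$$O\big((k+1)n^{s+4}+k^2n^5\big)$$
*CI tests. For Gaussian distributions, $O((k+1)n^{s+4})$ tests suffice.*

**Corollary 3.3.** *Under SMR, the output is equivalent to $\mathcal G$. In particular, an identifiable DAG is recovered with $O((k+1)^2n^5)$ tests, and with $O((k+1)n^5)$ tests in the Gaussian case.*

At $k=0$ this matches the bound of Shiragur et al. (2024). The linear dependence on $k$ cannot be avoided.

**Theorem 3.4 (Dependence on $k$).** *Let $16\le k\le2^{n-2}$. Suppose an algorithm recovers $\mathcal G$ with probability at least $2/3$ whenever $\mathcal G$ is identifiable, $P$ is Gaussian and $k$-almost faithful, and SMR holds. Then it uses $\Omega(k)$ tests in the worst case.*

Hence, under SMR, identifiable DAGs can be learned with polynomially many tests exactly when $k$ is polynomially bounded. For CCPGs of general DAGs, the threshold is zero.

**Theorem 3.5 (Learning a CCPG).** *Let $n\ge11$ and $m=\lfloor(n-2)/3\rfloor$. Suppose an algorithm outputs a CCPG of $\mathcal G$ with probability at least $2/3$ whenever $P$ is scalar Gaussian, SMR holds, and there is at most one spurious set in total. Then it uses at least $\frac16\binom{2m}{m}=2^{\Omega(n)}$ tests in the worst case.*

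The instances in Theorem 3.5 also satisfy the adjacency- and orientation-faithfulness of Ramsey et al. (2006), under which PC is correct. These conditions say that adjacent pairs have no spurious set, and that spurious sets obey (F3).

### 3.1 Extremal Separators

The algorithm rests on two elementary facts, proved in Appendix A.

**Lemma 3.6 (Largest Separator).** *For nonadjacent $a,b$, let*
$$T_{ab}=V\setminus\mathrm{Des}[\mathrm{Ch}(a)\cap\mathrm{Ch}(b)].$$
*Then $T_{ab}\setminus\{a,b\}$ is a separator of $a,b$ that contains every other one. Every other separator can be enlarged to a separator by adding one vertex.*

**Lemma 3.7 (Smallest Separator).** *Let $w\to p\to v$, with $w,v$ nonadjacent and $\mathrm{Pa}(v)\subseteq\mathrm{Pa}[p]$. Then $\mathrm{Pa}(v)$ is a separator of $w,v$ that is contained in every other one. Every other separator can be reduced to a separator by deleting one vertex.*

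These take the place of the proxy v-structure and proxy Meek rule of Shiragur et al. (2024). Their advantage is that the destination does not depend on the starting point. A search may therefore discard one separator as long as it keeps another of the same size.

## 4 Separator Lists

### 4.1 Algorithm for Learning

For each pair $a,b$, we maintain a list $\mathcal L_{ab}$ of distinct sets $Z$ with $a\perp b\mid Z$. A *flip* of $Z$ is a set obtained by adding or deleting one vertex other than $a,b$. We also maintain a collection of vertex sets called *bases*, near which we look for new independences.

**Procedure Store$(a,b,Z)$**

1. If $Z\in\mathcal L_{ab}$ or $|\mathcal L_{ab}|>k$, return. Otherwise add $Z$ to $\mathcal L_{ab}$.
2. While some listed set has an unlisted flip $Z'$ not yet examined for this pair, examine $Z'$. Add it if $a\perp b\mid Z'$ and the list has fewer than $2k+1$ sets of size $|Z'|$.
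3. Take the $k+1$ largest and the $k+1$ smallest listed sets, breaking ties arbitrarily and taking all sets if there are fewer. For each such $Z'$, declare $Z'\cup\{a,b\}$ a base.

**Algorithm 1: Learning Separator Lists**

1. Start with empty lists and the single base $\varnothing$.
2. While there is an unprocessed base $B$, process it as follows.
   - For every $W\subseteq V$ with $|W|\le s$, form the *probe* $X=B\cup W$.
   - For every such probe and every pair $a,b$, test $a\perp b\mid X$. If it holds, call Store$(a,b,X\setminus\{a,b\})$.

### 4.2 Correctness and Guarantees

Throughout Sections 4 and 5, the hypotheses of Theorem 3.2 are in force.

**Theorem 4.1.** *Algorithm 1 uses $O((k+1)n^{s+4})$ tests. When it ends:*

1. *for every vertex $v$, some probe contains $\mathrm{Pa}[v]$ and avoids $\mathrm{Des}(v)$;*
2. *the list of every nonadjacent pair contains a separator.*

The proof uses the following properties of the final lists, proved in Appendix B.

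**Lemma 4.2.** *Suppose Store is called at some point with a separator of $a,b$. Then:*

1. *$\mathcal L_{ab}$ contains a separator, and $T_{ab}$ is a base;*
2. *if $(a,b)=(w,v)$ is as in Lemma 3.7, then $\mathrm{Pa}[v]\cup\{w\}$ is a base;*
3. *if $|\mathcal L_{ab}|\le2k$, then $\mathcal L_{ab}$ contains every separator of $a,b$.*

*Proof of Theorem 4.1.*

**Number of tests.** Each list has at most $(2k+1)n$ sets, so examining flips costs $O((k+1)n^4)$ tests in total. Before the last call that changes a list, that list has at most $k$ sets. Each pair therefore yields at most $k+2(k+1)$ bases. There are $O((k+1)n^2)$ bases in all, and processing one costs $O(n^{s+2})$ further tests.

**Probes.** Let $h(v)$ be the largest number of vertices on a directed path of covered edges ending at $v$. By Proposition 2.1, $1\le h(v)\le s$. We prove the following claim by induction along the topological order:

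> There is a probe $X_v=B\cup W$, with $B$ a base and $|W|\le h(v)$, that contains $\mathrm{Pa}[v]$ and avoids $\mathrm{Des}(v)$.

By (F1), the claim for $v$ implies that Store is called with a separator of $u,v$ for every earlier $u$ not adjacent to $v$. So the claim gives both parts of the theorem.

If $v$ has no parent, take $B=\varnothing$ and $W=\{v\}$. Otherwise let $p$ be its last parent. There are three cases.

*Case 1: some parent $w$ of $v$ lies outside $\mathrm{Pa}[p]$.* Then $w$ is earlier than $p$ and not adjacent to it. By induction and Lemma 4.2(1), $T_{wp}$ is a base. It avoids $\mathrm{Des}[v]$, since $v$ is a common child of $w,p$. It contains $p$ and all earlier vertices, and hence $\mathrm{Pa}(v)$. Take $B=T_{wp}$ and $W=\{v\}$.

*Case 2: $\mathrm{Pa}(v)\subsetneq\mathrm{Pa}[p]$.* Choose $w\in\mathrm{Pa}(p)\setminus\mathrm{Pa}(v)$. The probe $X_p$ contains $\mathrm{Pa}(v)$ and avoids $\mathrm{Des}[v]$. By (F1), Store is called with a separator of $w,v$. By Lemma 4.2(2), $B=\mathrm{Pa}[v]\cup\{w\}$ is a base. Take $W=\varnothing$.

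*Case 3: $\mathrm{Pa}(v)=\mathrm{Pa}[p]$.* The edge $p\to v$ is covered, so $h(v)\ge h(p)+1$. Take $X_v=X_p\cup\{v\}$, with the same base as $X_p$. ∎

The hypotheses depend only on the equivalence class of $\mathcal G$. Part 1 of Theorem 4.1 therefore holds for every equivalent DAG as well.

## 5 Learning a Sparsest Graph

Call a pair *heavy* if its final list has at least $2k+1$ sets, and *light* otherwise. The two kinds of pairs give different information.

- **Heavy pairs can vote.** A strict majority of the listed sets are separators, so the pair is nonadjacent. Say that it *omits* a vertex $c$ if fewer than half of these sets contain $c$. By (F3), a heavy pair $a,b$ omits a common neighbor $c$ if and only if $a\to c\leftarrow b$.
- **Light pairs are listed completely.** If a light pair is nonadjacent, then all its separators are listed, by Lemma 4.2(3) and the proof of Theorem 4.1.

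We use light pairs to cut the causal order into segments, and heavy pairs to order each segment. The following procedure makes no tests.

**Procedure Order$(S,S')$, for $S\subsetneq S'$**

Start with $R=S'$. For $x\in R\setminus S$, let $N(x)$ be the set of $y\in R\setminus\{x\}$ such that the pair $x,y$ is light. While $R\ne S$, choose $x\in R\setminus S$ such that:

- **(a)** every heavy pair within $N(x)$ omits $x$;
- **(b)** there are no $c\in N(x)\setminus S$ and $y\in N(c)\setminus\{x\}$ for which $x,y$ is a heavy pair that omits $c$.

Assign the parent set $N(x)$ to $x$, record the statement
$$x\perp R\setminus(N(x)\cup\{x\})\mid N(x),$$
and delete $x$ from $R$. If no such $x$ exists, the procedure fails.

Call a statement $v\perp Y\mid N$ *local* if, in some DAG equivalent to $\mathcal G$, the set $N$ is the parent set of $v$ and $Y$ contains no descendant of $v$. Local statements hold in $P$ by (F1).

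**Lemma 5.1.** *Let $S\subsetneq S'$ be prefix vertex sets. Suppose that every nonadjacent pair in $S'$ with an endpoint outside $S$ is heavy. Then Order$(S,S')$ does not fail, and it records only local statements. The total size of its parent sets is the number of edges of $\mathcal G$ with head in $S'\setminus S$.*

The proof is in Appendix B.

**Algorithm 2: Learning a Sparsest Graph**

1. Run Algorithm 1.
2. Form the *checkpoints*. These are $\varnothing$, $V$, and the sets $Z\cup\{a\}$, $Z\cup\{b\}$ and $Z\cup\{a,b\}$, for every light pair $a,b$ and every $Z\in\mathcal L_{ab}$.
3. For all checkpoints $S\subsetneq S'$, run Order$(S,S')$. If it does not fail, test its recorded statements. If they all hold, add an arc from $S$ to $S'$ that carries its parent sets.
4. For every ordered light pair $(u,v)$ and all $N\subseteq Z$ in $\mathcal L_{uv}$, test $v\perp(Z\cup\{u\})\setminus N\mid N$. If it holds, add an arc from $Z\cup\{u\}$ to $Z\cup\{u,v\}$ that assigns the parent set $N$ to $v$.
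5. Let the cost of an arc be the total size of its parent sets. Return the DAG given by a cheapest path from $\varnothing$ to $V$.

*Proof of Theorem 3.2.*

**Every path gives a Markov DAG.** Order the vertices along the path, reversing the order of deletion within each arc from step 3. Each vertex is then independent of its other predecessors given its assigned parents. By (F4), $P$ is Markov to the resulting DAG. Its number of edges is the cost of the path.

**Some path has cost $|E(\mathcal G)|$.** Let $v_1,\dots,v_n$ be the topological order, and put $S_i=\{v_1,\dots,v_i\}$. Mark the index $i$ if $v_i$ forms a light nonadjacent pair with some earlier vertex $u$.

For a marked index, both $S_{i-1}\setminus\{u\}$ and $\mathrm{Pa}(v_i)$ are separators of $u,v_i$, so both are listed. Hence $S_{i-1}$ and $S_i$ are checkpoints. Step 4 joins them by an arc of cost $|\mathrm{Pa}(v_i)|$, after testing a local statement.

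Now let $i+1,\dots,j$ be a maximal run of unmarked indices. Then $S_i$ and $S_j$ are checkpoints that satisfy the hypothesis of Lemma 5.1. Step 3 joins them by an arc whose cost is the number of edges with head in $S_j\setminus S_i$.

Together these arcs form a path of cost $|E(\mathcal G)|$. All statements tested along this path are local.

**Complexity.** There are at most $2+3kn^2$ checkpoints. Step 3 uses at most $n$ tests for each pair of them, and step 4 uses at most $4k^2n^2$ tests. With Theorem 4.1, this gives the general bound. The arcs form an acyclic network of size polynomial in $n$ and $k$, so the running time is as claimed.

**The Gaussian case.** Here steps 3 and 4 need no new tests. For a probe $X$ and a vertex $v$, Algorithm 1 has already determined
$$Y=\{u\ne v:\ u\perp v\mid X\},\qquad Q=X\setminus(Y\cup\{v\}).$$
Intersection gives $v\perp Y\cap X\mid Q$, and composition gives $v\perp Y\setminus X\mid X\setminus\{v\}$. By contraction, $v\perp Y\mid Q$.

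Every statement in steps 3 and 4 has the form $v\perp S\setminus N\mid N$, with $N\subseteq S$ and $v\notin S$. Instead of testing it, accept it if some probe has $Q\subseteq N$ and $S\subseteq Q\cup Y$. Accepted statements are true, by decomposition and weak union. So every path still gives a Markov DAG.

It remains to show that local statements are accepted. Apply Theorem 4.1(1) to the equivalent DAG that makes the statement local. We obtain a probe $X$ that contains $N\cup\{v\}$ and no descendant of $v$. By (F1), its set $Y$ contains every nondescendant of $v$ outside $N\cup\{v\}$. Hence $Q\subseteq N$ and $S\subseteq Q\cup Y$. The path of cost $|E(\mathcal G)|$ therefore survives. ∎

## 6 Lower Bounds

All distributions in this section are Gaussian. By composition, the answer to a test on sets is determined by the answers for pairs with the same conditioning set.

### 6.1 Dependence on the Number of Spurious Sets

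*Proof of Theorem 3.4.* Choose $m\in\{\lfloor\log_2k\rfloor-3,\ \lfloor\log_2k\rfloor-2\}$ so that $n-m-4$ is even. Then $1\le m\le n-4$ and $k/16<2^m\le k/4$.

**The graphs.** The *core* consists of vertices $a,b,w,x$ and a set $M$ of size $m$. For nonempty $A\subseteq M$, the DAG $\mathcal G_A$ has core edges
$$a\to w\leftarrow b,\qquad w\to y\ \ (y\in M),\qquad y\to x\ \ (y\in A),\qquad x\to y\ \ (y\in M\setminus A).$$
The other vertices form a sequence of *padding pairs*. The parents of a padding vertex are the core and all earlier padding pairs.

No edge is covered. For the four displayed kinds of edge, the two sets in the definition of a covered edge differ in the other parent of $w$, in $a$, in $w$, and in $w$, respectively. No parent of a padding vertex is a child of all its other parents, so edges into padding vertices are not covered either.

**The distributions.** For $y\in M$, let $F_y$ consist of the edges of $\mathcal G_A$ within $\{a,b,w,x,y\}$. Let $F_0$ consist of the edges into padding vertices. Regard each as a DAG on $V$, and take independent Gaussian vectors faithful to these DAGs. Let the variable at a vertex be the tuple of its coordinates.

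An independence holds in the resulting distribution $P_A$ exactly when it is a d-separation in all these subgraphs. In particular, $P_A$ is Markov to $\mathcal G_A$, and adjacent vertices are always dependent.

By $F_0$, a pairwise statement that involves a padding vertex holds only when it concerns a padding pair given exactly its parents. That statement is a d-separation in $\mathcal G_A$. Within the core, the subgraphs $F_y$ give the following answers for the nonadjacent pairs.

| Pair | Independent given $Z$ exactly when |
|---|---|
| $y,y'\in M$ | always |
| $a,b$ | $Z=\varnothing$ |
| $a$ or $b$, with $y\in M$ | $w\in Z$ |
| $w,x$ | $Z\cap M=A$ |
| $a$ or $b$, with $x$ | $w\in Z$ or $Z\cap M=A$ |

All spurious sets lie in the core, so each pair has at most $2^{m+2}\le k$ of them.

**SMR holds.** Any DAG $\mathcal D$ to which $P_A$ is Markov contains the skeleton of $\mathcal G_A$. Suppose the skeletons are equal. Each nonadjacent pair has a separator in $\mathcal D$, which must be one of the sets just described. We apply (F3) in $\mathcal D$.

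The pair $a,b$ forces $a\to w\leftarrow b$. The pairs $a,y$ then force $w\to y$. The pair $w,x$ forces $y\to x$ for $y\in A$, and $x\to y$ otherwise.

Every core vertex belongs to a nonadjacent core pair, whose separator avoids the padding. So all edges between the core and the padding leave the core. Finally, the separator of a padding pair avoids later pairs, which orients the remaining edges. Thus $\mathcal D=\mathcal G_A$.

**Counting tests.** Fix the random choices of an algorithm that makes at most $q$ tests. Answer as above, always treating the condition $Z\cap M=A$ as false. These answers are correct for all but at most $q$ choices of $A$, and this run outputs only one graph. So the algorithm succeeds for at most $q+1$ choices of $A$. Averaging over its random choices gives $q+1\ge\frac23(2^m-1)$, and hence $q=\Omega(k)$. ∎

### 6.2 Partition Graphs with One Spurious Independence

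Fix two vertices $u,v$. Partition the others into $L_1,L_2,L_3$, with $|L_1|=|L_2|=m\le|L_3|$ and $m\ge3$. Start from the complete DAG in the order $u,L_1,L_2,v,L_3$. Obtain $\mathcal G_1$ by deleting the edge $u\to v$, the edges from $u$ to $L_2$, and the edges from $L_1$ to $v$.

**Lemma 6.1.** *Every separator of a pair in $\mathcal G_1$ avoids $L_3$ and contains $L_1$ or $L_2$. Moreover, there is a scalar Gaussian distribution $P_1$, Markov to $\mathcal G_1$, whose only spurious set is $\varnothing$ for the pair $u,v$.*

The proof is in Appendix C.

*Proof of Theorem 3.5.* Let $\mathcal G_0$ be a complete DAG that begins with $u,v$, with the edge between them deleted. Let $P_0$ be a faithful scalar Gaussian distribution. Its only pairwise independence is $u\perp v$.

**Both instances are admissible.** In $\mathcal G_1$, all common neighbors of $u,v$ are common children, so the one spurious set obeys (F3). Thus $P_0$ and $P_1$ satisfy adjacency- and orientation-faithfulness. This implies SMR: a Markov DAG contains the true skeleton, and if the skeletons are equal, then (F3) gives it the true v-structures.

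**They have no common CCPG.** In a CCPG of $\mathcal G_0$, the vertices $u$ and $v$ are the sources of different parts. Since $v$ has no parent, no edge enters its part. That part contains no other vertex $y$, because $u\to y$ would force such an edge. So $\{v\}$ is a part with no incoming edge. This is impossible for $\mathcal G_1$, in which $v$ has a parent.

**They are hard to distinguish.** Choose the partition $L_1,L_2,L_3$ uniformly at random. By Lemma 6.1, a test with conditioning set $Z$ distinguishes $P_0$ from $P_1$ only if $Z$ avoids $L_3$ and contains $L_i$ for some $i\in\{1,2\}$. Given $L_i\cup L_3$, at most one of at least $\binom{2m}m$ equally likely splits has this property.

Run an algorithm with at most $q$ tests on both distributions, using the same random choices. The run on $P_0$ does not depend on the partition. The two runs therefore differ with probability at most $2q/\binom{2m}m$. Both are correct with probability at least $1/3$, and in that event they must differ. Hence $q\ge\frac16\binom{2m}m$. ∎

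## 7 Discussion

Under faithfulness, efficient recovery of identifiable DAGs follows from efficient recovery of CCPGs. The two tasks separate as soon as one independence is spurious. The first remains tractable with polynomially many spurious independences, while the second requires exponentially many tests.

The parameter $k$ counts conditioning sets. In a sparse graph, one cancellation can create many spurious sets, so it is tempting to count only the inclusion-minimal ones. Section 6.1 rules this out. Only the first row of its table gives spurious sets, so each pair has at most one minimal spurious set, namely $\varnothing$. Yet $\Omega(2^n)$ tests are needed when $m=n-4$.

Our results assume exact tests and known bounds on $k$ and $s$. It remains open whether linear dependence on $k$ is achievable for all distributions, and whether it is necessary for scalar Gaussians.

## References

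- Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical report, UCLA.
- Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Geiger, D. and Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence 4*.
- Harviainen, J., Parviainen, P., and Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. Preprint.
- Lam, W.-Y., Andrews, B., and Ramsey, J. (2022). Greedy relaxations of the sparsest permutation algorithm. *UAI*.
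- Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.
- Marx, A., Gretton, A., and Mooij, J. M. (2021). A weaker faithfulness assumption based on triple interactions. *UAI*.
- Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
- Ng, I., Zheng, Y., Zhang, J., and Zhang, K. (2021). Reliable causal discovery with improved exact search and weaker assumptions. *NeurIPS*.
- Ramsey, J., Spirtes, P., and Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.
- Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*.
- Shiragur, K., Zhang, J., and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. *ICML*. arXiv:2406.01823.
- Solus, L., Wang, Y., and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*.
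- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Tian, J., Paz, A., and Pearl, J. (1998). Finding minimal d-separators. Technical report, UCLA.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Yuan, C. and Malone, B. (2013). Learning optimal Bayesian networks: a shortest path perspective. *JAIR*.
- Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.

## A Proofs for Extremal Separators

### A.1 Proof of Lemma 3.6

If $Z$ meets $\mathrm{Des}[c]$ for a common child $c$, then $a\to c\leftarrow b$ is active given $Z$. So every separator lies in $T_{ab}$.

Let $Z$ be a separator with $Z\cup\{a,b\}\ne T_{ab}$, and let $z$ be the first vertex of $T_{ab}\setminus(Z\cup\{a,b\})$. Since $T_{ab}$ is a prefix vertex set, $\mathrm{Pa}(z)\subseteq Z\cup\{a,b\}$.

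Compare the moral graphs in (F2) for $Z$ and for $Z\cup\{z\}$. Either they coincide, or the second adds the vertex $z$ and some edges within $\mathrm{Pa}[z]$. The edge $ab$ is not added, because $z$ is not a common child. Every new edge therefore has an endpoint in $Z\cup\{z\}$, and this set is a separator.

A separator exists by (F1). Enlarging it repeatedly ends at $T_{ab}\setminus\{a,b\}$. ∎

### A.2 Proof of Lemma 3.7

By (F1), $\mathrm{Pa}(v)$ is a separator of $w,v$. Let $Z$ be any separator. The path $w\to p\to v$ forces $p\in Z$. For any other parent $q$ of $v$, the path $w\to p\leftarrow q\to v$ then forces $q\in Z$. So $\mathrm{Pa}(v)\subseteq Z$.

Suppose $Z\ne\mathrm{Pa}(v)$. If $Z\subseteq\mathrm{Anc}(v)$, then by (F1) we may delete any vertex outside $\mathrm{Pa}(v)$.

Otherwise let $z$ be the last vertex of $Z\setminus\mathrm{Anc}(v)$, and put $Z'=Z\setminus\{z\}$. Since $w\in\mathrm{Anc}(v)$, we have $z\notin\mathrm{Anc}[Z'\cup\{w,v\}]$. A path between $w$ and $v$ that is active given $Z'$ lies within this ancestral set. It would avoid $z$ and remain active given $Z$. Hence $Z'$ is a separator. ∎

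## B Proofs for the Learning Algorithm

### B.1 Proof of Lemma 4.2

After the call, the list contains the given separator or has more than $k$ sets. In either case it contains a separator.

The final list has the following closure property. If a flip $Z'$ of a listed set is a separator, then either $Z'$ is listed or $2k+1$ sets of size $|Z'|$ are listed. In both cases, some separator of size $|Z'|$ is listed.

By Lemma 3.6 and this property, a largest listed separator must equal $T_{ab}\setminus\{a,b\}$. Every other listed set of at least that size is spurious. So this separator is among the $k+1$ largest listed sets, however ties are broken. The last call that changes the list therefore declares $T_{ab}$ a base. This proves part 1.

Part 2 follows in the same way from Lemma 3.7, using a smallest listed separator.

If $|\mathcal L_{ab}|\le2k$, then no size has reached its limit. Every separator that is a flip of a listed set is therefore listed. By Lemma 3.6, any two separators are connected by flips through separators. This proves part 3. ∎

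### B.2 Proof of Lemma 5.1

We maintain a DAG $\mathcal G'$, equivalent to $\mathcal G$, in which $S$ and $R$ are prefix vertex sets. Initially $\mathcal G'=\mathcal G$. Heavy pairs are nonadjacent, so by the hypothesis $N(x)$ is the set of neighbors of $x$ in $R$, for every $x\in R\setminus S$.

**A valid choice exists.** The last vertex of $R\setminus S$ in a topological order of $\mathcal G'$ has no child in $R$. Heavy pairs vote correctly on their common neighbors, so this vertex satisfies (a) and (b).

**Every valid choice preserves the invariant.** Suppose $x$ satisfies (a) and (b). Form $\mathcal G''$ by directing all edges between $x$ and $R\setminus\{x\}$ toward $x$. This graph is acyclic, since its vertices can be ordered in the blocks
$$S,\qquad R\setminus(S\cup\{x\}),\qquad \{x\},\qquad V\setminus R,$$
keeping the old order within each block. In particular, $S$ and $R\setminus\{x\}$ are prefix vertex sets. Each reversed edge is of the form $x\to c$ with $c\in R\setminus S$.

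A destroyed v-structure would have the form $x\to c\leftarrow y$, with $c\in R\setminus S$ and hence $y\in R$. The pair $x,y$ would be heavy and would omit $c$, contrary to (b).

A new v-structure would have the form $c\to x\leftarrow y$, with $c\in R\setminus S$ a former child of $x$ and $y\in N(x)$. The pair $c,y$ would be heavy and would not omit $x$, contrary to (a).

So $\mathcal G''$ is equivalent to $\mathcal G$. In it, $x$ has parent set $N(x)$ and no descendant in $R$. The recorded statement is therefore local, and we continue with $\mathcal G''$.

Finally, each edge within $S'$ that has an endpoint outside $S$ is counted exactly once, when its first endpoint is deleted. These are the edges of $\mathcal G$ with head in $S'\setminus S$. ∎

## C Proof of Lemma 6.1

**Separators.** The nonadjacent pairs are $(u,y)$ with $y\in L_2$, $(x,v)$ with $x\in L_1$, and $(u,v)$. Every vertex of $L_3$ is a common child of each such pair, so separators avoid $L_3$.

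The prefix vertex set $V\setminus L_3$ induces a DAG without v-structures, whose moral graph is its skeleton. By (F2) and the directed paths $u\to x\to y\to v$, a set $Z$ that avoids $L_3$ is a separator

- of $(u,y)$ exactly when $L_1\subseteq Z$;
- of $(x,v)$ exactly when $L_2\subseteq Z$;
- of $(u,v)$ exactly when $L_1\subseteq Z$ or $L_2\subseteq Z$.

**A family in which $u\perp v$.** Consider linear models on $\mathcal G_1$ with independent standard Gaussian errors. Write the edge weights as $(t,\eta)$, where $t\in\mathbb R^{L_1}$ holds the weights from $u$ to $L_1$. For $x\in L_1$, let $p_x(\eta)$ be the sum, over directed paths from $x$ to $v$, of the products of their weights. Then $\mathrm{Cov}(u,v)=\langle t,p\rangle$. Let $\Theta$ be the set of weights for which this is zero.

The polynomial map
$$\Phi(t,\eta)=\big(\|p\|^2t-\langle t,p\rangle p,\ \eta\big)$$
takes values in $\Theta$. Its image contains every $(t,\eta)\in\Theta$ with $p\ne0$, since that point equals $\Phi(t/\|p\|^2,\eta)$.

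**Witnesses of dependence.** Let $(a,b,Z)$ be a triple other than $(u,v,\varnothing)$ in which $Z$ is not a separator of $a,b$. We give a point of $\Theta$ at which $a\not\perp b\mid Z$. Weights that are not mentioned are zero.

1. If $a,b$ are adjacent, give their edge weight $1$.
2. If they are nonadjacent and $r\in Z\cap L_3$, give both edges of $a\to r\leftarrow b$ weight $1$.
3. In the remaining cases for $(u,y)$, some $x\in L_1$ lies outside $Z$. Give both edges of $u\to x\to y$ weight $1$. For $(x,v)$, use $x\to y\to v$ with $y\in L_2\setminus Z$ in the same way.
4. In the remaining cases for $(u,v)$, choose $x\in L_1\setminus Z$, $y\in L_2\setminus Z$ and $z\in Z$. If $z\in L_1$, set
$$z=u+\varepsilon_z,\quad x=u+\varepsilon_x,\quad y=z-x+\varepsilon_y,\quad v=y+\varepsilon_v.$$
If $z\in L_2$, set
$$x=u+\varepsilon_x,\quad z=x+\varepsilon_z,\quad y=x+\varepsilon_y,\quad v=z-y+\varepsilon_v.$$

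In cases 1–3, no directed path from $u$ to $v$ has nonzero weight, and the required dependence is immediate. In case 4, $\mathrm{Cov}(u,v)=0$ and $\mathrm{Cov}(u,z)=\mathrm{Cov}(z,v)=1$. The other vertices of $Z$ are isolated, so
$$\mathrm{Cov}(u,v\mid Z)=-1/\mathrm{Var}(z)\ne0.$$

Each witness uses at most two vertices from each of $L_1$ and $L_2$. Since $m\ge3$, there are unused vertices $x'\in L_1$ and $y'\in L_2$. Give both edges of $x'\to y'\to v$ a small weight $\delta\ne0$. The point stays in $\Theta$, the dependence persists by continuity, and now $p_{x'}=\delta^2\ne0$. So the perturbed witness lies in the image of $\Phi$.

**One distribution for all triples.** The dependence $a\not\perp b\mid Z$ holds exactly when the covariance minor with rows $\{a\}\cup Z$ and columns $\{b\}\cup Z$ is nonzero. This minor is a polynomial in the weights. For each triple considered above, the witness shows that its composition with $\Phi$ is a nonzero polynomial.

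There are finitely many triples, so at some point none of these polynomials vanishes. The image of that point under $\Phi$ defines $P_1$. ∎
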